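# Realizing Cones as Second-Order Normal Cones in Nonlinear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The second-order normal cone collects, up to sign, the gradient–Hessian pairs of all $C^2$ objective functions having a local minimizer at a given feasible point. We ask which cones occur in this way. For analytic constraints in $n$ variables, they are exactly the semialgebraic convex cones that obey one directional rule, called saturation, and whose associated cone of directions is generically basic. Each of them is realized by $n$ polynomial inequalities. For $C^2$ constraints and $n\le 3$, they are exactly the saturated convex cones satisfying a $\sigma$-compactness condition. For every $n\ge4$, these conditions are necessary but not sufficient. In all dimensions, we also determine the cones that occur when the KKT conditions, or the basic second-order condition, are necessary for all $C^2$ objectives.

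**Keywords** Nonlinear optimization · Second-order normal cone · Constraint qualifications · Semialgebraic sets

**Mathematics Subject Classification** 90C30 · 90C46 · 49J53 · 14P10

## 1 Introduction

A necessary optimality condition restricts the derivatives that an objective function can have at a constrained minimizer. At first order, the exact restriction is given by the regular normal cone, and this fact underlies the Gould–Tolle theorem [1]. The possible restrictions are easy to list: they are the closed convex cones, since every such cone is the regular normal cone of its polar.

At second order, Haeser and Ramos [2] proved that the exact restriction is given by the second-order normal cone $N_2$. They used it to state the weakest constraint qualification (CQ) for the basic second-order optimality condition (BSOC), and they remarked that no characterization of $N_2$ was available. We study the inverse problem: *which sets of gradient–Hessian pairs are the second-order normal cone of some optimization problem?* The answer depends on the regularity of the constraints and on the number of variables. It is summarized in Table 1.

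The cone $N_2$ is a superjet in the sense of viscosity solutions [3], and it also appears in stochastic invariance [4]. Eberhard, Nyblom and Ralph [5] described the Hessians belonging to one fixed gradient through their rank-one support. Our saturation rule combines this idea with the classical second-order conditions of Fritz John type [6]. Its necessity is easy, and our contribution lies in the converse statements. Recent works such as [7, 8] go in the forward direction, computing second-order objects of given sets.

The closest inverse problem that we know is that of Fefferman and Shaviv [9, 10]. They ask which ideals consist of the $m$-jets of the $C^m$ functions *vanishing* on a set. They give a necessary closure property, and prove it sufficient in several cases, including $m+n\le5$. We follow their plan of seeking a closure operation, but our objects are one-sided and our proofs rest on convexity. To pass to polynomial constraints, we use theorems of Ferrarotti, Fortuna and Wilson [11, 12].

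Section 2 fixes the notation, and Sect. 3 introduces saturation. Analytic constraints are treated in Sect. 4, and $C^2$ constraints in Sect. 5. Section 6 returns to constraint qualifications, and Sect. 7 concludes.

## 2 Basic Definitions

We work with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h_i(x)=0,\ i\in\mathcal E,\qquad g_j(x)\le0,\ j\in\mathcal I, \tag{1}$$

where the index sets are finite and all functions are $C^2$ on $\mathbb R^n$. The feasible set is $\Omega$, and the point under study is $0\in\Omega$. We write $T_1(\Omega)$ for the tangent cone at $0$, and $K^\circ$ for the polar of $K$. Convex cones contain the origin but need not be closed. A set is $\sigma$-compact if it is a countable union of compact sets.

Let $\mathcal P:=\mathbb R^n\times\mathrm{Sym}(n)$, $e:=(0,I)\in\mathcal P$ and $W[d]:=\langle Wd,d\rangle$. For $p=(w,W)\in\mathcal P$ and $x\ne0$, put

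$$\Phi_x(p):=\frac{2\langle w,x\rangle+W[x]}{\|x\|^2},\qquad\text{so that }\Phi_x(e)=1 .$$

The *second-order normal cone* of any set $\Omega\subseteq\mathbb R^n$ at the origin is

$$N_2(\Omega):=\Big\{p\in\mathcal P:\ \limsup_{x\to0,\ x\in\Omega\setminus\{0\}}\Phi_x(p)\le0\Big\}.$$

It equals $\mathcal P$ if $0$ is not an accumulation point of $\Omega$. Clearly,

$$N_2(\Omega)=N_2(\overline\Omega\cup\{0\}),\qquad N_2(\Omega\cup\Omega')=N_2(\Omega)\cap N_2(\Omega'). \tag{2}$$

We call $K\subseteq\mathcal P$ *realizable* if $K=N_2(\Omega)$ for some $\Omega$. Every closed set is the zero set of a nonnegative $C^\infty$ function. Hence the realizable cones are exactly those arising from problems (1).

**Theorem 2.1** ([2, Theorem 3.4]) *Let $\Omega\ni0$ be closed. Then $p\in N_2(\Omega)$ if and only if $p=-(\nabla f(0),\nabla^2f(0))$ for some $C^2$ function $f$ whose minimum over $\Omega$ is attained at $0$.*

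By Taylor's formula, local minima give the same pairs.

A *form* is a homogeneous polynomial. If $g\not\equiv0$ is analytic near $0$, its *initial form* $\bar g$ is its nonzero homogeneous part of lowest degree $k$. Uniformly in unit vectors $d$,

$$g(td)=t^k\big(\bar g(d)+O(t)\big)\quad\text{as }t\downarrow0. \tag{3}$$

Two closed sets containing $0$ are *2-equivalent* if the Hausdorff distance between their intersections with the sphere $\|x\|=r$ is $o(r^2)$, or if $0$ is isolated in both. Such sets have the same $N_2$, because $\Phi_x(p)-\Phi_{x'}(p)=O(\|x-x'\|/r^2)$ on that sphere. We close the section with two results from real algebraic geometry.

**Theorem 2.2** ([11]; [12, Theorems 2.3 and 3.8]) *Every closed semianalytic set containing $0$ is 2-equivalent to a closed semialgebraic set. Every closed semialgebraic set in $\mathbb R^n$ containing $0$, of dimension less than $n$, is 2-equivalent to the zero set of a polynomial.*

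**Theorem 2.3** (Bröcker–Scheiderer; [13, Sect. 6.5]) *A subset of $\mathbb R^n$ defined by finitely many simultaneous strict polynomial inequalities can be defined by $n$ such inequalities.*

## 3 Saturated Cones

In [2], the cone $N_2$ is shown to lie in the polar pairing of $T_1$ and Penot's projective second-order tangent sets [14]. These data do not determine it.

**Remark 3.1** For $c\in\mathbb R$, consider the cusp $\Omega_c:=\{(s^2,s^3,cs^4):s\ge0\}$. Its tangent cone is the first positive half-axis. Along that half-axis, its projective second-order tangent set is $\{(z,0):z_2\ge0,\ z_3=0\}$. Neither depends on $c$. However, $((0,0,1),W)\in N_2(\Omega_c)$ if and only if $W_{11}\le-2c$.

We therefore seek conditions that involve only the cone itself. For a convex cone $K\subseteq\mathcal P$, define

$$G(K):=\{w:(w,W)\in K\text{ for some }W\},\qquad Z(K):=\{d:W[d]\le0\text{ whenever }(0,W)\in K\},$$

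$$D(K):=Z(K)\cap G(K)^\circ,\qquad \kappa_K(w,d):=\sup\{W[d]:(w,W)\in K\},$$

with $\sup\emptyset=-\infty$. When $K=N_2(\Omega)$, the set $G(K)$ is the proximal normal cone. The function $\kappa_K(w,\cdot)$ is a rank-one support in the sense of [5].

**Definition 3.1** The *saturation* $\widehat K$ of a convex cone $K$ is the set of pairs $(w,W)$ such that

$$\langle w,d\rangle<0\quad\text{or}\quad W[d]\le\kappa_K(w,d) \tag{4}$$

for every nonzero $d\in D(K)$. We call $K$ *saturated* if $\widehat K=K$.

Thus, a saturated cone contains every pair that it dominates one direction at a time. For example, if $n\ge2$, the closed convex cone $K=\{(0,W):\operatorname{tr}W\le0\}$ is not saturated, since $Z(K)=\{0\}$ and so $\widehat K=\mathcal P$.

**Proposition 3.1** *The set $\widehat K$ is the smallest saturated convex cone containing the convex cone $K$. If $K$ is saturated, then $-e\in K$, and $p\in K$ whenever $p-\delta e\in K$ for all $\delta>0$.*

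*Proof* Fix $0\neq d\in D(K)$. The pairs with $W[d]\le\kappa_K(w,d)$ form a convex cone that contains $K$ and on which $\langle w,d\rangle\le0$. So the pairs satisfying (4) form a convex cone containing $K$, and the same is true of $\widehat K$.

Since $\kappa_K(0,d)=0$, condition (4) shows that $d\in D(\widehat K)$. It also shows that $\kappa_{\widehat K}(w,d)=\kappa_K(w,d)$ whenever $\langle w,d\rangle\ge0$. Hence $\widehat K$ is saturated. Enlarging $K$ shrinks $D(K)$ and increases $\kappa_K$, so saturation is monotone. This gives minimality. The last assertions are immediate from (4). □

For a saturated convex cone $K$, define its *strict part*

$$K^-:=\{p-\delta e:p\in K,\ \delta>0\}\subseteq K .$$

If $K^-\subseteq F\subseteq K$, then $K^-=\{p-\delta e:p\in F,\ \delta>0\}$. So $K^-$ is $\sigma$-compact as soon as one such $F$ is.

**Proposition 3.2** *Let $0\in\Omega$, $K=N_2(\Omega)$ and $T=T_1(\Omega)$. Then $K$ is a saturated convex cone, $K^-$ is $\sigma$-compact, $T\subseteq D(K)$ and $Z(K)=T\cup-T$.*

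*Proof* Clearly, $K$ is a convex cone. Let $x_k\to0$ in $\Omega\setminus\{0\}$, with $x_k/\|x_k\|\to d$. For $p=(w,W)\in K$, the inequality $\limsup\Phi_{x_k}(p)\le0$ gives $\langle w,d\rangle\le0$. If $w=0$, it gives $W[d]\le0$. Hence $T\subseteq D(K)$.

Now let $p=(w,W)\in\widehat K$, and take the same sequence. If $\langle w,d\rangle<0$, then $\Phi_{x_k}(p)\to-\infty$. Otherwise, for each $\varepsilon>0$ there is $p'=(w,W')\in K$ with $W[d]\le W'[d]+\varepsilon$. Since $\Phi_{x_k}(p-p')\to(W-W')[d]$, we get $\limsup\Phi_{x_k}(p)\le\varepsilon$. So $p\in K$.

If a unit vector $d$ is not in $T\cup-T$, choose $c<1$ with $\langle u,d\rangle^2\le c$ for all unit $u\in T$. Then $(0,dd^\top-cI)\in K$, so $d\notin Z(K)$.

Finally, the $\sigma$-compact set $\bigcup_j\{p:\Phi_x(p)\le0\text{ for all }x\in\Omega,\ 0<\|x\|\le1/j\}$ lies between $K^-$ and $K$. □

Our constructions start from the following separation property.

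**Lemma 3.1** *Let $K$ be a saturated convex cone, let $C\subseteq K$ and $A\subseteq\mathcal P\setminus K$ be compact, and let $\varepsilon>0$. There is a finite set $E\subseteq\mathbb R^n$ such that*

1. *$0<\|x\|<\varepsilon$ and $\Phi_x<\varepsilon$ on $C$, for every $x\in E$;*
2. *for every $q\in A$, there is $x\in E$ with $\Phi_x(q)>0$.*

*Proof* By compactness, it suffices to treat $A=\{q\}$, with $q=(v,V)$. Since $q\notin\widehat K$, there is a unit $d\in D(K)$ with $\langle v,d\rangle\ge0$ and $V[d]>\kappa_K(v,d)$. Put $\pi(w,W):=(w,W[d])$, and let $M$ be the convex hull of $\pi(C-\varepsilon e)\cup\{-\pi(q)\}$.

The compact set $M$ misses the ray $\{0\}\times\mathbb R_+$. Indeed, suppose that $\theta\pi(p-\varepsilon e)-(1-\theta)\pi(q)$ lies on it, with $p=(w,W)\in K$ and $0\le\theta\le1$. If $\theta=1$, then $w=0$ and $W[d]\ge\varepsilon$, which contradicts $d\in Z(K)$. If $\theta<1$, the pair $\theta p/(1-\theta)\in K$ shows that $\kappa_K(v,d)\ge V[d]$, again a contradiction.

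Strict separation gives $(z,r)\in\mathbb R^n\times\mathbb R_+$ whose inner product with every point of $M$ is negative. Increasing $r$ slightly and rescaling, we may take $r=1$. Thus

$$\max_{(w,W)\in C}\big(\langle w,z\rangle+W[d]\big)<\varepsilon,\qquad\langle v,z\rangle+V[d]>0 .$$

For $x=td+\frac12t^2z$, uniformly on bounded sets of pairs,

$$\Phi_x(w,W)=\frac{t^2}{\|x\|^2}\Big(\frac2t\langle w,d\rangle+\langle w,z\rangle+W[d]+O(t)\Big).$$

Since $\langle w,d\rangle\le0$ on $C$ and $\langle v,d\rangle\ge0$, the set $E=\{x\}$ works for small $t>0$. □

## 4 Analytic and Polynomial Constraints

We begin with semialgebraic sets, for which saturation is the only obstruction.

**Theorem 4.1** *A set $K\subseteq\mathcal P$ equals $N_2(\Omega)$ for a closed semialgebraic set $\Omega\ni0$ if and only if it is a semialgebraic saturated convex cone.*

*Proof* Necessity follows from Proposition 3.2 and the Tarski–Seidenberg theorem.

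For the converse, write $K$ as a finite union of sets $\{P=0,\ P_1>0,\dots,P_k>0\}$, with $P$ and the $P_i$ polynomials. For $t\ge1$, replace each $P_i>0$ by $P_i\ge1/t$ and impose $\|p\|\le t$. This gives an increasing semialgebraic family of compact sets $C_t$ with union $K$. Exhaust $\mathcal P\setminus K$ by sets $A_t$ in the same way, and put

$$E_t:=\{x:0<\|x\|\le1/t,\ \Phi_x\le1/t\text{ on }C_t\}.$$

By Lemma 3.1, there is $r\in\,]0,1]$ with the following property: each $q\in A_t$ satisfies $\Phi_x(q)>0$ at some $x\in E_t$ with $\|x\|\ge r$. Let $r(t)$ be half the supremum of these numbers. The function $r(\cdot)$ is positive, nonincreasing and semialgebraic. Hence

$$\Omega:=\bigcup_{t\ge1}\{x\in E_t:\|x\|\ge r(t)\}$$

is semialgebraic.

If $x_k\to0$ in $\Omega$, the corresponding parameters satisfy $r(t_k)\to0$, so $t_k\to\infty$. Thus $\Phi_{x_k}(p)\le1/t_k$ for each $p\in K$ and all large $k$, and $K\subseteq N_2(\Omega)$.

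If $q\notin K$, Proposition 3.1 gives $\delta>0$ such that $q-\delta e\in A_t$ for all large $t$. So $\Phi_x(q)>\delta$ at points of $\Omega$ arbitrarily close to $0$, and $q\notin N_2(\Omega)$. Finally, replace $\Omega$ by $\overline\Omega\cup\{0\}$. □

Feasible sets of (1) are given by *simultaneous* inequalities. For analytic data, this imposes exactly one more condition, which involves only the pairs with zero gradient.

**Definition 4.1** A cone in $\mathbb R^n$ is *generically basic* if, outside the zero set of some nonzero form, it agrees with $\{d:\gamma_1(d)<0,\dots,\gamma_s(d)<0\}$ for some forms $\gamma_i$.

**Lemma 4.1** *Let $\Omega$ be closed and $0\in\Omega'$. Suppose that $\partial\Omega\subseteq\Omega'\subseteq\Omega$ near $0$, and that $T_1(\Omega')=T_1(\Omega)=:T$. Then $N_2(\Omega')=N_2(\Omega)$.*

*Proof* One inclusion is clear. Let $q=(v,V)\in N_2(\Omega')$, so that $v\in T^\circ$. If $v=0$, then $V[\cdot]\le0$ on $T$, and $q\in N_2(\Omega)$.

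Suppose $v\ne0$, and let $x_k\to0$ in $\Omega\setminus\{0\}$ with $x_k/\|x_k\|\to d$. We may assume $\langle v,d\rangle=0$, since otherwise $\Phi_{x_k}(q)\to-\infty$. For every $\theta>0$ we have $d+\theta v\notin T$, so $x_k+\theta\|x_k\|v\notin\Omega$ for large $k$. Hence there are points $x_k'=x_k+s_kv\in\partial\Omega$ with $0\le s_k=o(\|x_k\|)$. As $\langle v,x_k\rangle\le\langle v,x'_k\rangle$,

$$\Phi_{x_k}(q)\le\frac{\|x_k'\|^2}{\|x_k\|^2}\,\Phi_{x'_k}(q)+o(1).$$

The upper limit of the right-hand side is nonpositive. □

**Theorem 4.2** *For $K\subseteq\mathcal P$, the following are equivalent.*

*(a) $K=N_2(\Omega)$ for a problem (1) whose constraints are analytic near $0$.*

*(b) $K=N_2(\Omega)$ for a problem (1) whose constraints are $n$ polynomial inequalities.*

*(c) $K$ is a semialgebraic saturated convex cone, and $Z(K)$ is generically basic.*

*Moreover, $K$ is realized by one equation $h=0$, with $h$ a nonzero polynomial, if and only if $K$ is a semialgebraic saturated convex cone and $Z(K)$ has empty interior.*

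*Proof* Clearly, (b) implies (a). Assume (a). By Theorems 2.2 and 4.1, $K$ is a semialgebraic saturated convex cone. Write each equality as two inequalities, and drop the constraints that vanish identically near $0$. Consider directions $d$ at which no initial form $\bar g_j$ vanishes. By (3), $d\in T_1(\Omega)$ if and only if all $\bar g_j(d)$ are negative. By Proposition 3.2, $d\in Z(K)$ if and only if the forms of even degree are negative at $d$, and $-\bar g_i(d)\bar g_j(d)<0$ for all pairs of forms of odd degree. This proves (c).

Assume (c). Take $\Omega$ from Theorem 4.1, and let $T:=T_1(\Omega)$.

*Step 1: we may assume that $T$ is generically basic.* If $G(K)$ contains some $w\ne0$, then $T$ agrees with $Z(K)\cap\{d:\langle w,d\rangle<0\}$ outside $w^\perp$, by Proposition 3.2. If $G(K)=\{0\}$, then $N_2(-\Omega)=K$. In that case, we replace $\Omega$ by $\Omega\cup-\Omega$ and obtain $T=Z(K)$.

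Apply Theorem 2.3 to the strict inequalities that describe $T$ generically. Their solution set is invariant under positive scaling. By (3), the $n$ resulting polynomials may therefore be replaced by their initial forms $\gamma_1,\dots,\gamma_n$, at the cost of enlarging the exceptional zero set. (If the solution set is empty, take $\gamma_i=1$.)

*Step 2: an inner approximation.* The set $\Omega$ is defined by sign conditions on finitely many nonzero polynomials. Choose a nonzero form $F$ of positive degree, divisible by their initial forms, such that $T$ agrees with $\{\gamma_1<0,\dots,\gamma_n<0\}$ where $F\ne0$.

By (3), there is $c>0$ such that, for unit $d$ and $0<t<c|F(d)|$, each defining polynomial has at $td$ the sign of its initial form at $d$. These signs are locally constant where $F\neq0$. Therefore

$$td\in\Omega\iff d\in T,\qquad\text{for }\|d\|=1,\ 0<t<c|F(d)|. \tag{5}$$

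Choose integers $m_i$ with $2m_i-\deg(F^4\gamma_i)\in\{1,2\}$, and put

$$\psi_i(x):=F(x)^4\gamma_i(x)+\|x\|^{2m_i},\qquad U:=\{x:\psi_1(x)\le0,\dots,\psi_n(x)\le0\}.$$

Let $td\in U$, with $\|d\|=1$ and $0<t\le1$. Then $F(d)^4\gamma_i(d)\le-t^2$ for all $i$. So $d\in T$, and $|F(d)|\ge c't^{1/2}$ for a constant $c'>0$. By (5), $U\subseteq\Omega$ near $0$. Also, if $d\in T$ and $F(d)\ne0$, then $td\in U$ for small $t>0$. Hence $T_1(U)$ contains the interior of $T$.

*Step 3: adding the boundary.* Let $A:=\partial\Omega\cup\{0\}$. If $d\in T\setminus T_1(A)$, a small truncated open convex cone around $d$ misses $\partial\Omega$ and meets $\Omega$. Being connected, it lies in $\Omega$, so $d$ is interior to $T$. Thus $T_1(A\cup U)=T$, and Lemma 4.1 gives

$$K=N_2(A)\cap N_2(U).$$

Since $\dim A<n$, Theorem 2.2 gives a polynomial $h$ with $h(0)=0$ and $N_2(\{h=0\})=N_2(A)$. The $n$ inequalities $h^2\psi_i\le0$ define $\{h=0\}\cup U$. By (2), this proves (b).

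For the last assertion, suppose that $Z(K)$ has empty interior, and take $\Omega$ from Theorem 4.1. The argument of Step 3 gives $T_1(A)=T$, so $K=N_2(A)=N_2(\{h=0\})$. Here $h\neq0$, because $Z(K)\ne\mathbb R^n$. Conversely, if $K=N_2(\{h=0\})$ with $h\ne0$, then $Z(K)\subseteq\{\bar h=0\}$. □

The extra condition in (c) is not redundant, and the number $n$ in (b) is optimal. Both facts follow from a sign count that goes back to Bröcker.

**Example 4.1** Take finitely many nonzero forms of degree less than $N$. Evaluate them at $(\sigma_1t,\sigma_2t^N,\dots,\sigma_nt^{N^{n-1}})$, where $\sigma\in\{\pm1\}^n$ and $t>0$ is small. Each form has the sign of one of its terms, chosen independently of $\sigma$. Requiring $s$ forms to be negative is thus a system of $s$ affine equations over the field with two elements. It has either no solution, or $2^k$ solutions with $k\ge n-s$.

Let $\Omega$ be $\mathbb R^3$ with two opposite open orthants removed. Then $Z(N_2(\Omega))=\Omega$ contains exactly six of the eight test points, so it is not generically basic. Hence no problem with analytic constraints has the cone $N_2(\Omega)$.

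Next, any set realizing $N_2(\mathbb R^n_+)$ has tangent cone $\mathbb R^n_+$, by Proposition 3.2. This cone contains exactly one test point, and analytic equality constraints would have to vanish identically near $0$. So an analytic realization needs at least $n$ inequalities.

## 5 Twice Continuously Differentiable Constraints

We now allow arbitrary closed feasible sets, and ask whether the necessary conditions of Proposition 3.2 are sufficient.

**Definition 5.1** Let $K$ be a saturated convex cone. A set $A\subseteq\mathcal P\setminus K$ is *detectable* if, for every compact $C\subseteq K$ and every $\varepsilon>0$, there is a possibly infinite set $E$ that has properties 1 and 2 of Lemma 3.1 and satisfies $K\subseteq N_2(E)$.

Compact subsets of $\mathcal P\setminus K$ are detectable, since $N_2(E)=\mathcal P$ for finite $E$.

**Lemma 5.1** *A saturated convex cone $K$ is realizable if $K^-$ is $\sigma$-compact and $\mathcal P\setminus K$ is a countable union of detectable sets.*

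*Proof* Write $K^-$ as an increasing union of compact sets $C_j$. List the detectable sets as $A_1,A_2,\dots$, each of them infinitely often. Let $E_j$ correspond to $A_j$, $C_j$ and $\varepsilon=1/j$, and put $\Omega:=\bigcup_jE_j$.

If $p\in C_k$, then $\Phi_x(p)<1/k$ on $\bigcup_{j\ge k}E_j$, while $p\in N_2(\bigcup_{j<k}E_j)$ by (2). Letting $k\to\infty$ gives $K^-\subseteq N_2(\Omega)$, and hence $K\subseteq N_2(\Omega)$.

If $q\notin K$, then $q-\delta e$ lies in infinitely many $A_j$, for some $\delta>0$. So $\Phi_x(q)>\delta$ at points of $\Omega$ arbitrarily close to $0$. □

**Lemma 5.2** *Let $K$ be a saturated convex cone. Let $R\subseteq\mathbb R^n$ be convex, relatively open, and either contained in $G(K)$ or disjoint from it. Then $K$ and $\mathcal P\setminus K$ both meet $R\times\mathrm{Sym}(n)$ in $\sigma$-compact sets.*

*Proof* Only the case $R\subseteq G(K)$ needs an argument. The function $\tau(p):=\inf\{t:p-te\in K\}$ is convex, and $K=\{\tau\le0\}$ by Proposition 3.1. By (4), subtracting a positive semidefinite matrix from the second component preserves $K$. So $\tau<+\infty$ on the relatively open convex set $R\times\mathrm{Sym}(n)$. On this set, $\tau$ is therefore either identically $-\infty$, or finite and continuous [15, Theorems 7.2 and 10.1]. □

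**Theorem 5.1** *A saturated convex cone $K$ is realizable if $K^-$ and $\mathcal P\setminus K$ are both $\sigma$-compact. In particular, it is realizable if $G(K)$ is polyhedral.*

*Proof* The first claim follows from Lemma 5.1. For the second, apply Lemma 5.2 to the relative interiors of the faces of $G(K)$, and to countably many open balls whose union is $\mathbb R^n\setminus G(K)$. □

With at most three variables, the hypothesis on the complement can be removed.

**Theorem 5.2** *Let $n\le3$. A set $K\subseteq\mathcal P$ is realizable if and only if it is a saturated convex cone and $K^-$ is $\sigma$-compact.*

*Proof* By Proposition 3.2 and Lemma 5.1, it suffices to cover $\mathcal P\setminus K$ by countably many detectable sets. Write $G:=G(K)$.

*Step 1: reduction.* Call $X\subseteq\mathbb R^n$ *tame* if $(X\times\mathrm{Sym}(n))\setminus K$ is $\sigma$-compact. We may disregard the pairs lying over countably many tame sets. By Lemma 5.2, $\mathbb R^n\setminus\partial G$ is tame. So is every subspace of dimension at most two: it splits into the origin and finitely many open rays and open convex sectors, each inside $G$ or disjoint from it.

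This settles $n\le2$. It also settles $n=3$ if $\overline G$ has empty interior or contains a line, since $\partial G$ then lies in two planes.

In the remaining case, $\overline G$ is the cone over a planar convex body $B=\{w\in\overline G:\langle w,\nu\rangle=1\}$, for some $\nu$. Let $\Gamma$ be the boundary curve of $B$. Let $\Gamma_0$ consist of the points of $\Gamma$ that have a unique supporting line and lie on no nondegenerate segment of $\Gamma$. There are only countably many corners and maximal segments, so the cone over $\Gamma\setminus\Gamma_0$ lies in countably many planes. For $u\in\Gamma_0$, there is a unique unit vector $d_u\in G^\circ\cap u^\perp$. It depends continuously on $u$, and $\overline G\cap d_u^\perp=\mathbb R_+u$.

Let $(\lambda u,V)\notin K$, with $u\in\Gamma_0$ and $\lambda>0$. The only unit direction in which (4) can fail for this pair need not be sought beyond $G^\circ\cap u^\perp$, so it is $d_u$. Hence, for some rational $c$, we have $V[d_u]>\lambda c$ and

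$$u\in S_c:=\{u\in\Gamma_0:\ d_u\in D(K),\ \kappa_K(u,d_u)\le c\}.$$

Fix $c$. Delete one point of $\Gamma$ and identify the rest with $\mathbb R$. Let $S$ consist of the points of $S_c$ in this copy of $\mathbb R$ that are condensation points of $S_c$ from both sides. Then $S_c\setminus S$ is countable, and each point of $S$ is a two-sided limit of points of $S$. It remains to show, for $S\neq\emptyset$ and each integer $m\ge1$, that

$$A:=\{(\lambda u,V):u\in S,\ \lambda>0,\ \|V\|\le m,\ V[d_u]\ge\lambda c+1/m\}$$

is detectable. Let a compact set $C\subseteq K$ and $\varepsilon>0$ be given.

*Step 2: test points.* For $u\in S$ and large $R$, put $y(u,R):=Rd_u-c\nu$ and $x(u,R):=2y(u,R)/\|y(u,R)\|^2$. Uniformly in $u$, for $p=(w,W)$,

$$\Phi_{x(u,R)}(p)=\ell_{u,R}(p)+O(\|W\|/R),\qquad\ell_{u,R}(p):=\langle w,y(u,R)\rangle+W[d_u]. \tag{6}$$

If $(\lambda u,V)\in A$, then $\ell_{u,R}(\lambda u,V)\ge1/m$.

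If $p\in K$, then $\ell_{u,R}(p)$ is nonincreasing in $R$. It tends to $-\infty$ unless $w=\mu u$ with $\mu\ge0$. In that case, it equals $W[d_u]-\mu c$, which is nonpositive because $u\in S_c$. Since $C$ is compact and $d_u$ is continuous, each $u\in S$ therefore has an open interval $O_u\ni u$ and a number $R_u$ such that

$$\ell_{u',R}<\varepsilon/2\ \text{ on }C,\qquad\text{for }u'\in S\cap O_u,\ R\ge R_u. \tag{7}$$

*Step 3: intervals.* In each component $O$ of $\bigcup_uO_u$, choose a strictly increasing sequence $(u_i)_{i\in\mathbb Z}$ in $S\cap O$, tending to the infimum and supremum of $S\cap O$. Enumerate all the resulting intervals $[u_i,u_{i+1}]$ as $J_1,J_2,\dots$, and let $J'_k$ be the corresponding intervals $]u_{i-1},u_{i+2}[$. The $J_k$ cover $S$, and each point of $\Gamma$ lies in at most three $J_k'$. We claim that

$$\sup\{\langle w,d_u\rangle:u\in S\cap J_k,\ w\in\Gamma\setminus J'_k\}<0. \tag{8}$$

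Otherwise, by compactness, some unit $d\in G^\circ$ is orthogonal both to a point of $J_k$ and to a point of $\Gamma\setminus J_k'$. The segment joining these points lies in $\Gamma$, so it contains an endpoint of $J_k$. This is impossible, because the endpoints belong to $\Gamma_0$.

*Step 4: the set $E$.* By (6)–(8) and the compactness of $J_k$, we can choose $R_k\ge k$ such that, for all $u\in S\cap J_k$ and $x=x(u,R_k)$:

- $0<\|x\|<\varepsilon$, and $\Phi_x<\varepsilon$ on $C$;
- $\Phi_x(\lambda u,V)>0$ whenever $(\lambda u,V)\in A$;
- $\langle w,y(u,R_k)\rangle\le-k$ for all $w\in\Gamma\setminus J_k'$.

Let $E$ consist of all these points. Properties 1 and 2 hold, so it remains to check that $K\subseteq N_2(E)$.

Along any sequence in $E$ tending to $0$, we have $k\to\infty$. Let $p=(w,W)\in K$. If $w\ne0$, then $w$ is a positive combination of at most two points of $\Gamma$. These lie outside $J'_k$ for large $k$, so $\Phi_x(p)\to-\infty$. If $w=0$, then $W[d_u]\le0$, and (6) gives $\limsup\Phi_x(p)\le0$. □

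The restriction on the dimension is sharp.

**Theorem 5.3** *For every $n\ge4$, there is a saturated convex cone $K$, with $K^-$ $\sigma$-compact, that is not realizable.*

*Proof* Fix a three-dimensional affine subspace $H\subseteq\mathbb R^n$ with $0\notin H$. Interiors, boundaries and balls of subsets of $H$ are taken relative to $H$.

*Step 1: a convex body.* Start with a tetrahedron $B_0\subseteq H$. At stage $k$, we treat one ordered pair $(a,b)$ of adjacent vertices of the simplicial polytope $B_k$. Choose a facet containing both. Then choose a point $b'$, within distance $2^{-k}$ of $b$, that is beyond this facet and beneath all the others. Put $B_{k+1}:=\operatorname{conv}(B_k\cup\{b'\})$. All old vertices and edges survive, and the only new edges join $b'$ to the three vertices of the facet.

Arrange that every ordered pair of adjacent vertices that ever appears is treated infinitely often. Let $B$ be the closure of $\bigcup_kB_k$, which is compact. Let $\mathcal V=\{v_1,v_2,\dots\}$ be the set of all vertices. Then:

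(P1) The midpoint of two distinct vertices lies in $\partial B$ if they are adjacent, and in $\operatorname{int}B$ otherwise.

(P2) If $a,b$ are adjacent and $v\in\mathcal V\setminus\{a,b\}$, every neighborhood of $b$ contains infinitely many vertices adjacent to $a$ but not to $v$.

Property (P1) holds in each $B_k$, and passes to $B$ because $\operatorname{int}B=\bigcup_k\operatorname{int}B_k$. For (P2), the construction provides infinitely many vertices near $b$ adjacent to both $a$ and $b$. At most two of them are adjacent to $v$, since the planar graph of $B_k$ contains no $K_{3,3}$.

*Step 2: the cone.* Let $K_0$ be the convex cone generated by the pairs

$$(v,0),\ v\in\mathcal V,\qquad\text{and}\qquad(u,-I),\ u\in B.$$

It is $\sigma$-compact. Put $K:=\widehat{K_0}$. For $m\ge0$, let $F_m$ consist of the pairs $(w,W)$ for which there exist $(w,W_1),\dots,(w,W_m)\in K_0$ with

$$\max\{-\langle w,d\rangle,\,(W_1-W)[d],\dots,(W_m-W)[d]\}>0\quad\text{for all unit }d\in D(K_0).$$

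The displayed condition is open, so $F_m$ is a projection of a $\sigma$-compact set. By (4) and the compactness of the set of unit vectors in $D(K_0)$, we have $K^-\subseteq\bigcup_mF_m\subseteq K$. Hence $K^-$ is $\sigma$-compact.

*Step 3: alternating scales.* Suppose that $K=N_2(\Omega)$, and write $\alpha_x(u):=2\langle u,x\rangle/\|x\|^2$. As $x\to0$ in $\Omega$,

$$\limsup\alpha_x(v)\le0\ \ (v\in\mathcal V),\qquad\limsup\alpha_x(u)\le1\ \ (u\in B). \tag{9}$$

We construct vertices $a_j$, radii $r_j>0$ and closed balls $U_j$ centered at $a_j$ such that:

(i) $a_j\notin\{v_1,\dots,v_j\}$, the vertex $a_{j+1}$ is adjacent to $a_j$, and $a_{j+2}\in\operatorname{int}U_j$ is not adjacent to $v_j$;

(ii) $r_{j+1}<r_j/2$, and $\alpha_x(a_j)\le1/4$ for all $x\in\Omega$ with $0<\|x\|\le r_j$;

(iii) $U_j$ has radius at most $r_{j+1}/8$, and for $j\ge3$ we have $U_j\subseteq U_{j-2}$ and $\frac12(U_j+v_{j-2})\subseteq\operatorname{int}B$.

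Start with adjacent vertices $a_1,a_2\notin\{v_1,v_2\}$, and choose $r_1,r_2$ by (9). Given $a_j,a_{j+1},r_j,r_{j+1}$, first choose $U_j$ small enough for (iii), using (P1). Next choose $a_{j+2}$ by (P2), applied to $(a,b,v)=(a_{j+1},a_j,v_j)$. Finally choose $r_{j+2}$ by (9).

The balls of odd index shrink to a point $a\in B$, and those of even index to a point $b\in B$. If $x\in\Omega$ and $r_{j+1}\le\|x\|\le r_j$, then $\alpha_x\le1/2$ on $U_j$, by (ii) and (iii). Hence

$$\min\{\alpha_x(a),\alpha_x(b)\}\le\tfrac12\qquad\text{for all }x\in\Omega,\ 0<\|x\|\le r_1.$$

With (9), this gives $\limsup\alpha_x(a+b)\le3/2$, that is,

$$(a+b,-\tfrac32I)\in K. \tag{10}$$

*Step 4: the contradiction.* By (P1), the point $(a+b)/2=\lim_j(a_j+a_{j+1})/2$ lies in $\partial B$. Since $0\notin H$, a supporting plane there gives a unit vector $d$ such that $\langle\cdot,d\rangle$ is nonpositive on $B$, negative on $\operatorname{int}B$, and zero at $a$ and $b$. By (iii), $\langle v,d\rangle<0$ for every $v\in\mathcal V$.

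The only element of $K_0$ with zero first component is $0$, so $d\in D(K_0)$. Consider a nonnegative combination of the generators whose first component is $a+b$. It uses no generator $(v,0)$, because $\langle a+b,d\rangle=0$. Its coefficients sum to $2$, because $B\subseteq H$ and $0\notin H$. So it equals $(a+b,-2I)$, and $\kappa_{K_0}(a+b,d)=-2$. Thus the pair in (10) violates (4) for $K_0$, a contradiction. □

## 6 Cones Arising Under Constraint Qualifications

For problem (1), let $Q$ be the polyhedral cone generated by the pairs $\pm(\nabla h_i(0),\nabla^2h_i(0))$ and the pairs $(\nabla g_j(0),\nabla^2g_j(0))$ with $g_j(0)=0$. The linearized cone is $L_1=G(Q)^\circ$. Taylor's formula gives $Q\subseteq N_2(\Omega)$, so $\widehat Q\subseteq N_2(\Omega)$.

Let $(w,W)=-(\nabla f(0),\nabla^2f(0))$. The KKT conditions say that $w\in G(Q)$. BSOC requires in addition that, for each $d\in L_1\cap w^\perp$, some $(w,W')\in Q$ satisfies $(W'-W)[d]\ge0$. Here $W'-W$ is the Hessian of the Lagrangian.

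**Proposition 6.1** *BSOC holds at $0$ if and only if $w\in G(Q)$ and $(w,W)\in\widehat Q$.*

*Proof* Let $w\in G(Q)$. The value $\kappa_Q(w,d)$ is that of a feasible linear program, so it is attained when finite. BSOC thus says that $W[d]\le\kappa_Q(w,d)$ on $L_1\cap w^\perp$. For $d\notin Z(Q)$, we have $\kappa_Q(w,d)=+\infty$. The remaining requirements are exactly (4). □

By [2, Proposition 4.2], the linearized polar pairing of Haeser and Ramos is therefore $\widehat Q\cap(L_1^\circ\times\mathrm{Sym}(n))$.

We say that the constraints are *qualified for KKT* (respectively, *for BSOC*) if that condition holds at $0$ for every $C^2$ objective having a local minimizer there. The second property is the weakest CQ of [2, Theorem 4.1].

**Theorem 6.1** *Let $n\ge1$ and $K\subseteq\mathcal P$.*

*(a) $K$ is realized by $C^2$ constraints qualified for KKT if and only if $K$ is a saturated convex cone and $G(K)$ is polyhedral.*

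*(b) $K$ is realized by $C^2$ constraints qualified for BSOC if and only if $K$ is the saturation of a polyhedral cone and $G(K)$ is polyhedral.*

*In each case, if $K$ satisfies the condition, every closed set $\Omega\ni0$ with $N_2(\Omega)=K$ has a description by such constraints.*

*Proof* By Theorem 2.1, qualification for KKT means that $G(N_2(\Omega))=G(Q)$. By Proposition 6.1, qualification for BSOC means that, in addition, $N_2(\Omega)=\widehat Q$. This proves necessity.

Conversely, $K$ is realizable by Theorem 5.1. Let $\Omega\ni0$ be any closed set realizing it. Choose $p_1,\dots,p_s\in K$ whose first components generate $G(K)$. In case (b), include the generators of a polyhedral cone with saturation $K$.

Theorem 2.1 gives $C^2$ functions $g_j$ with $g_j(0)=0$, $g_j\le0$ on $\Omega$, and $(\nabla g_j(0),\nabla^2g_j(0))=p_j$. Add the constraint $\varphi^2\le0$, where $\varphi\ge0$ is smooth with zero set $\Omega$. Its gradient and Hessian vanish at $0$. These constraints define $\Omega$, and $Q$ is generated by the $p_j$. So $G(Q)=G(K)$. In case (b), also $\widehat Q=K$, by Proposition 3.1. □

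**Table 1** Conditions for a saturated convex cone $K$ to be realized

| Class of feasible sets | Necessary and sufficient condition |
|---|---|
| Closed semialgebraic sets | $K$ semialgebraic |
| Analytic constraints, or $n$ polynomial inequalities | $K$ semialgebraic, $Z(K)$ generically basic |
| One nonzero polynomial equation | $K$ semialgebraic, $\operatorname{int}Z(K)=\emptyset$ |
| $C^2$ constraints, $n\le3$ | $K^-$ $\sigma$-compact |
| $C^2$ constraints qualified for KKT | $G(K)$ polyhedral |
| $C^2$ constraints qualified for BSOC | $G(K)$ polyhedral, $K$ the saturation of a polyhedral cone |

## 7 Conclusions

Saturation is a second-order counterpart of the closed convex conic hull. With the conditions of Table 1, it identifies the second-order normal cones of analytic problems, of problems qualified for KKT or BSOC, and of all problems in at most three variables. It also decides, from $N_2(\Omega)$ alone, whether a closed set has a description satisfying the weakest CQ for BSOC.

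For unrestricted $C^2$ constraints in four or more variables, we have no complete characterization. Proposition 3.2 gives necessary conditions, Theorem 5.1 gives sufficient ones, and Theorem 5.3 shows that the necessary conditions do not suffice.
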